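# Target-induced overconcentration in quantum generative models

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep monitored generators tend to forget their input: once the measurement record is fixed, different inputs give nearly the same output. We ask how much of this overconcentration a better model could avoid. We maximize input sensitivity at Wasserstein error $\epsilon$ over all measurement-assisted models acting on one copy of the input. For Haar-random input and any real-amplitude target, the sensitivity is at most $4\epsilon^2/(4-\pi)$ in every dimension. The logical circular benchmark attains this bound for $\epsilon^2\le(4-\pi)/8$. For Haar-random input and a target uniform on an orbit of a compact connected group, the optimum scales as $\epsilon^2$, $\epsilon/\sqrt{\log(1/\epsilon)}$, $\epsilon$ or $1$, according to how closely Bloch spheres can touch the target. All four laws occur. We also treat truncated diffusion, modeled by Brownian noise. For the single-qubit circle, no denoiser outperforms a coin toss between keeping the input and replacing it. The same holds up to target-dependent constants for smooth positive-dimensional targets without complex tangent directions.

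## I. Introduction

Measurement-assisted generators, such as the quantum denoising diffusion probabilistic model (QuDDPM) [2], draw randomness from both the input state and the measurement record. Mo, Zhang and Zhuang [1] separated these sources with three metrics: accuracy, generative power and input sensitivity. They found that sensitivity decays with depth in random and trained circuits, called this overconcentration, and proposed truncating the diffusion to reduce it.

Their analysis, like the theory of measurement-induced purification [3–5], concerns particular circuit families. A universality theorem shows that every target can be approximated [6], but its construction makes no use of input variation. Other works bound the noise or feedback strength needed in specific reverse dynamics [7, 8]. To our knowledge, none asks how much input sensitivity is compatible with a given accuracy when the model is arbitrary.

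In this work, we answer that question for several families of targets and find an obstruction that does not involve depth. A classical map can project a sphere onto its equator while remembering the longitude. A Kraus operator cannot, because it sends a Bloch sphere onto either a whole Bloch sphere or a point. The geometry of the target therefore limits how much of the input can survive.

## II. Overview

We obtain three groups of results.

First, for Haar input we find the exact high-accuracy frontier of the circular benchmark of Ref. [1], on any number of qubits. The same bound holds for all real-amplitude targets (Theorem 1).

Second, for Haar input we characterize the targets that allow perfect accuracy with nonzero sensitivity (Theorem 2). We then derive four scaling laws, which exhaust the targets uniform on orbits of compact connected groups (Theorem 3).

Third, we quantify the benefit of truncating a Brownian forward process. We do so exactly for the single-qubit circle (Theorem 4), and up to constants for smooth targets without complex tangents (Theorem 5).

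Section III sets up the optimization. Sections IV–VI present these results, and Sec. VII discusses their scope. The theorems are proved in the appendices.

## III. Framework for the accuracy–sensitivity frontier

### A. Models and metrics

Let $d\ge2$ be the system dimension, $[\psi]$ the pure state defined by a nonzero vector, and $T$ the trace distance. A *model* is a family of Kraus operators on $\mathbb C^d$ with $\sum_zK_z^\dagger K_z=I$, where $z$ is the full measurement record. This includes any depth, ancilla size and feedback.

For an input ensemble $\mu$ of pure states with average state $\rho_0$, the generated ensemble is defined by
$$\int f\,d\mu_{\rm gen}=\sum_z\int|K_z\phi|^2f([K_z\phi])\,d\mu(\phi).$$
Put $p_z=\operatorname{tr}(K_z\rho_0K_z^\dagger)$, $\rho_z=K_z\rho_0K_z^\dagger/p_z$ and $\ell(\rho)=1-\operatorname{tr}\rho^2$. For a target ensemble $\nu$, the accuracy and input sensitivity of Ref. [1] are
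$$\mathcal A=1-W_2(\mu_{\rm gen},\nu),\qquad \mathcal S=\sum_zp_z\,\ell(\rho_z),$$
where the Wasserstein distance $W_2$ has ground metric $T$. The generative power $\mathcal G$ is the accuracy obtained from a single fixed input, averaged over that input.

We allow continuous records, with sums read as integrals. Finite records reproduce all three metrics to any precision: discretize the Kraus operators, then multiply them on the right by $(\sum_z K_z^\dagger K_z)^{-1/2}$.

Our object is the frontier
$$\mathcal S^*_\mu(\epsilon)=\sup\{\mathcal S:\mathcal A\ge1-\epsilon\},\qquad 0\le\epsilon\le1.$$
We omit the subscript for Haar input, which is the input of the original QuDDPM.

Let $M$ be the support of $\nu$, and let $\hat M\subset\mathbb C^d$ be the complex cone over $M$. Define
$$Q(\psi)=\operatorname{dist}(\psi,\hat M)^2=|\psi|^2\,T([\psi],M)^2.$$
Any transport plan must move each output into $M$, so
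$$(1-\mathcal A)^2\ge\sum_z\int Q(K_z\phi)\,d\mu(\phi).\tag{1}$$
Throughout, $c,C>0$ and all implied constants may depend on the target and on $d$, but never on the model.

### B. Conditional ensembles for Haar input

Let $g$ be a circular complex Gaussian vector with covariance $\rho$. The Scrooge ensemble [9, 10] is defined by $\int f\,d\mathsf{Sc}_\rho=\mathbb E\,|g|^2f([g])$. It is known to arise from a Haar state under Born conditioning [9, 11]. We use this fact in the following form.

**Lemma 1.** *For Haar input, the achievable pairs $(\mu_{\rm gen},\mathcal S)$ are exactly*
$$\Big(\int\mathsf{Sc}_\rho\,dm(\rho),\ \int\ell(\rho)\,dm(\rho)\Big),$$
*where $m$ is a probability measure on density matrices. Each pair is achievable with $\mathcal G=\mathcal A$.*

*Proof.* A standard complex Gaussian vector $\gamma$ has a Haar direction independent of its length, and $K_z\gamma/\sqrt d$ has covariance $p_z\rho_z$. Record $z$ therefore contributes $p_z\mathsf{Sc}_{\rho_z}$. Conversely, take $K_{\rho,U}=\sqrt{d\rho}\,U$, with $\rho\sim m$ and $U$ Haar random. This is a model, and it generates the same ensemble from every fixed input. ∎

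Thus every point of the Haar frontier can be reached with generative power equal to accuracy. Compactness of the set of measures $m$ shows that the supremum is attained and that $\mathcal S^*(\epsilon)\to\mathcal S^*(0)$ as $\epsilon\to0$. Writing $\bar Q(\rho)=\mathbb E\,Q(g)$, Eq. (1) becomes
$$(1-\mathcal A)^2\ge\int\bar Q(\rho)\,dm(\rho).\tag{2}$$

## IV. Exact frontier for the circular benchmark

The benchmark of Ref. [1] is the uniform ensemble of states $\cos(\alpha/2)|0_L\rangle-i\sin(\alpha/2)|1_L\rangle$. Its amplitudes become real after rephasing $|1_L\rangle$. Real targets also include amplitude-encoded real data and nondegenerate eigenstates of real Hamiltonians. All of them obey the following bound (proof in Appendix A).

**Theorem 1.** *Suppose the input is Haar random and all target states have real amplitudes in one fixed orthonormal basis. In every dimension, every model satisfies*
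$$\mathcal S\le\frac{4}{4-\pi}\,(1-\mathcal A)^2.$$
*For the logical circular ensemble, $\mathcal S^*(\epsilon)=4\epsilon^2/(4-\pi)$ whenever $\epsilon^2\le(4-\pi)/8$.*

For example, accuracy $0.9$ forces $\mathcal S<0.047$, whereas the identity map on three qubits has $\mathcal S=0.875$. The bound applies to one-step models as well as deep ones. The frontier is attained by an all-or-nothing model, in which each record either carries a full Haar-random logical qubit or erases the input.

## V. Concentration laws from target geometry

### A. Arbitrary targets

By a *Bloch sphere* we mean the set of all pure states in a two-dimensional subspace $V\subset\mathbb C^d$. Its uniform measure is denoted $\mathrm{Haar}_V$. These spheres decide whether overconcentration can be avoided (proof in Appendix B).

**Theorem 2.** *For Haar input and any target $\nu$:*

*(a) $\mathcal S^*(0)>0$ if and only if $\nu\ge c\int\mathrm{Haar}_V\,dm(V)$ for some $c>0$ and some probability measure $m$ on two-dimensional subspaces.*

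*(b) One always has $\mathcal S^*(\epsilon)\ge(1-1/d)\epsilon^2$. If $M$ contains no Bloch sphere, then $\mathcal S^*(\epsilon)\le C\epsilon$.*

A perfectly accurate model can thus remember its input only if a positive fraction of the target consists of encoded Haar-random qubits.

### B. Four scaling laws

Call a target *smooth* if $M$ is a compact connected smooth submanifold without boundary and $\nu$ has a smooth positive density on it. Call it *homogeneous* if it is the invariant measure on an orbit of a compact connected group of unitaries.

An orthonormal pair $(x,v)$ is a *$k$-contact* if
$$T([x+wv],M)=O(|w|^k)\qquad\text{as }w\to0\text{ in }\mathbb C.$$
A 2-contact is a complex tangent: both $v$ and $iv$ are tangent to $M$ at $[x]$. We say that $k$-contacts exist *on a patch* if they can be chosen smoothly as $[x]$ ranges over a nonempty open subset of $M$. The order of contact sets the frontier (proof in Appendix B).

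**Theorem 3.** *For Haar input and a smooth target, the following hold as $\epsilon\to0$.*

| Class | Assumption | $\mathcal S^*(\epsilon)$ |
|---|---|---|
| I | There is no 2-contact | $\Theta(\epsilon^2)$ |
| II | There are 2-contacts on a patch, but no 3-contact anywhere | $\Theta\big(\epsilon/\sqrt{\log(1/\epsilon)}\big)$ |
| III | There are 3-contacts on a patch, but $M$ contains no Bloch sphere | $\Theta(\epsilon)$ |
| IV | The target is homogeneous and $M$ contains a Bloch sphere | $1-1/r+o(1)$ |

*Here $r\ge2$ is the largest dimension of a complex subspace contained in $\hat M$. Every homogeneous target belongs to exactly one class.*

The logarithm comes from the heavy tail of the conditional ensemble. If $\rho$ has rank two and small eigenvalue $\lambda$, typical outputs lie at distance of order $\sqrt\lambda$ from its top eigenvector. However, a fraction of order $\lambda^2/R^4$ lies beyond distance $R$. The same tail explains why contact beyond third order brings no further gain in scaling.

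Smooth real-amplitude targets belong to class I. The other three classes already occur in a small system.

**Corollary.** *Let the target be the locally unitarily invariant ensemble of qubit–qutrit states with Schmidt weights $(p,1-p)$, where $1/2\le p\le1$. It belongs to class II for $p=1/2$, to class IV for $p\in\{2/3,1\}$, and to class III otherwise.*

Among the entangled members of this family, only $p=2/3$ can be generated perfectly from Haar input with nonzero sensitivity. The exception comes from the optimal universal-NOT gate [13].

## VI. What truncation can achieve

Truncated QuDDPM starts from a partially scrambled target. We model the scrambling by Brownian motion in the Fubini–Study metric, and write $\mu_\tau$ for the target after diffusion time $\tau$.

As a baseline, consider the *keep-or-reset* model. With probability $q$ it returns its input. Otherwise it measures the input completely and prepares a fresh target state. It satisfies
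$$\mathcal S=q\,\ell(\rho_0),\qquad(1-\mathcal A)^2\le q\,W_2(\mu,\nu)^2.\tag{3}$$
This baseline does nothing to the inputs that it keeps, yet it is optimal for the single-qubit circle (proofs for this section are in Appendix C).

**Theorem 4.** *Let $d=2$, and let $\nu$ be uniform on the equator of the Bloch sphere. Suppose $\mu$ has a density that is a nonincreasing function of the distance from the equator. This includes $\mu_\tau$ for every $\tau>0$. With $\epsilon_0=W_2(\mu,\nu)$,*
$$\mathcal S^*_\mu(\epsilon)=\tfrac12\min\{1,\epsilon^2/\epsilon_0^2\},$$
*and keep-or-reset attains this value.*

In this setting, no model can raise the ratio $\mathcal S/(1-\mathcal A)^2$ above its value for the unprocessed input. Up to constants, the conclusion extends to higher dimensions.

**Theorem 5.** *For a smooth class I target of positive dimension,*
$$\mathcal S^*_{\mu_\tau}(\epsilon)=\Theta\big(\min\{1,\epsilon^2/\tau\}\big),$$
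*uniformly in $0<\tau\le1$ and $0\le\epsilon\le1$. Keep-or-reset attains this order.*

For these targets, truncation improves the high-accuracy frontier by a factor of order $1/\tau$, but leaves its exponent unchanged. The gain comes from the cleaner input, since the frontier already optimizes over depth.

## VII. Discussion and Outlook

Reference [1] identified depth as a cause of overconcentration. Our results show that accuracy alone can force it. They also give benchmarks against which the avoidable part of a trained model's sensitivity loss can be measured.

The bounds concern exact ensembles and the exact $W_2$ distance, rather than finite-sample estimates. The optimal models are unrestricted, and we do not claim that a given ansatz reaches them efficiently. Open problems include the dimension dependence of the constants in Theorems 3 and 5, the analogue of Theorem 5 for classes II and III, and inhomogeneous targets whose highest contact occurs only on a thin set.

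## Appendix A: Real-amplitude targets

### 1. Reduction to the spectrum

The largest squared overlap of $\psi$ with a real unit vector is
$$\max_\theta|\operatorname{Re}(e^{i\theta}\psi)|^2=\tfrac12\big(|\psi|^2+|\psi^T\psi|\big),$$
a formula familiar from the theory of imaginarity [12]. Hence $\bar Q(\rho)\ge\frac12(1-\mathbb E|g^Tg|)$.

For independent standard complex Gaussians $\gamma_i$, define
$$N(\lambda)=\mathbb E\Big|\sum_i\lambda_i\gamma_i^2\Big|.$$
This is a norm invariant under permutations and sign changes.

The Takagi factorization of the symmetric matrix $(\sqrt\rho)^T\sqrt\rho$ gives $\mathbb E|g^Tg|=N(s)$, where $s$ lists its singular values. By Horn's inequality, $s$ is weakly majorized by the spectrum $\lambda$ of $\rho$, so $N(s)\le N(\lambda)$ [14].

Set $\kappa=2-\pi/2$ and $P=\sum_i\lambda_i^2$. We show below that every probability vector satisfies
$$H(\lambda):=N(\lambda)+\kappa(1-P)\le1.\tag{A1}$$
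It follows that $\bar Q(\rho)\ge(1-\pi/4)\,\ell(\rho)$, and Eq. (2) gives the bound in Theorem 1.

For equality, let $m$ put weight $q$ on the maximally mixed logical qubit and weight $1-q$ on pure states drawn from $\nu$. Then $\mathcal S=q/2$. Nearest-point projection takes the uniform logical sphere to the uniform circle at squared cost
$$\tfrac12\int_0^1\big(1-\sqrt{1-u^2}\big)\,du=\frac{4-\pi}{8}.$$
Choosing $q=8\epsilon^2/(4-\pi)$ attains the bound.

### 2. Proof of the spectral inequality

The variable $X=\sum_i\lambda_i\gamma_i^2$ is rotation invariant, so $\mathbb E|X|=\frac\pi2\mathbb E|\operatorname{Re}X|$. Its real part has characteristic function $\Phi(t)=\prod_i(1+\lambda_i^2t^2)^{-1/2}$. Therefore
$$N(\lambda)=\int_0^\infty\frac{1-\Phi(t)}{t^2}\,dt=\sqrt{\frac\pi2}\;\mathbb E\Big(\sum_i\lambda_i^2G_i^2\Big)^{1/2},\tag{A2}$$
where the $G_i$ are independent standard real Gaussians. The second equality uses $\Phi(t)=\mathbb E\exp(-t^2\sum_i\lambda_i^2G_i^2/2)$. In particular,
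$$N(1)=1,\quad N(\tfrac12,\tfrac12)=\tfrac\pi4,\quad N(\tfrac13,\tfrac13,\tfrac13)=\tfrac23,\quad N\le\sqrt{\pi P/2}.$$

Let $\lambda$ maximize $H$ on the simplex, and discard its zero entries. Differentiating Eq. (A2) gives $\partial_iN=f(\lambda_i)$, where
$$f(x)=\int_0^\infty\frac{x\,\Phi(t)}{1+x^2t^2}\,dt=\int_0^\infty\arctan(xt)\,\big(-\Phi'(t)\big)\,dt.$$
The function $f$ is strictly concave for $x>0$. The Lagrange condition says that $f(\lambda_i)-2\kappa\lambda_i$ equals a constant $A$. The entries therefore take at most two values.

If there are two values $b<a$, then $f'(b)>2\kappa$. Were $b$ repeated, replacing $(b,b)$ by $(b+s,b-s)$ would give
$$\frac{dH}{ds}=2s\big(f'(b)-2\kappa\big)+o(s)>0$$
for small $s>0$, contradicting maximality. So $\lambda$ consists of $j$ copies of $a$ and one entry $b\in(0,a]$. We check each possibility.

**Case $j\le1$.** By Eq. (A2), $N$ is a quarter of the perimeter of an ellipse with semiaxes $\lambda_1,\lambda_2$, allowing $\lambda_2=0$. The Gauss–Kummer series gives
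$$N=\frac\pi4\sum_{n\ge0}\binom{1/2}{n}^2h^n,\qquad h=(\lambda_1-\lambda_2)^2=2P-1.$$
This is convex in $h\in[0,1]$, so $N\le\frac\pi4+(1-\frac\pi4)h$. That is Eq. (A1).

**Case $j=2$, $b\ge1/8$.** Here $\lambda=(1-3b)(\frac12,\frac12,0)+3b(\frac13,\frac13,\frac13)$ and $P=\frac12-b+\frac32b^2$. Convexity of $N$ gives
$$H\le1+b\Big(4-\frac{5\pi}4-\frac{3\kappa b}2\Big)<1,$$
because $4-5\pi/4<0.074$ and $3\kappa/16>0.080$.

**Case $j=2$, $b<1/8$.** Since $\Phi(t)\le(1+a^2t^2)^{-1}$ and $2a=1-b$, we have $f(b)\le\pi b/(1-b)$. Thus $A\le\pi/7-\kappa/4<0.342$. Euler's identity gives $A=N-2\kappa P$. As $P\le1/2$,
$$H=A+\kappa(1+P)<0.342+\tfrac32\kappa<1.$$

**Case $j=3$.** There are four entries, each at most $1/3$. Hence $P\ge1/4$, and majorization gives $N\le2/3$. Thus $H\le\frac23+\frac34\kappa<0.99$.

**Case $j\ge4$.** Now $P\le a\le1/4$. The bound $H\le\sqrt{\pi P/2}+\kappa(1-P)$ is increasing on this range, and is below $0.95$ at $P=1/4$.

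This proves Eq. (A1) and Theorem 1. ∎

## Appendix B: Derivation of the concentration laws

### 1. Zero error

If $\rho$ has rank $n$, then $\mathsf{Sc}_\rho$ has density
$$n\,(\det\rho)^{-1}\langle\psi|\rho^{-1}|\psi\rangle^{-n-1}\ge\lambda_{\min}^{\,n+1}$$
with respect to Haar measure on the range of $\rho$. Here the determinant, inverse and smallest eigenvalue are taken on that range. For $n\ge2$, this Haar measure is an average of measures $\mathrm{Haar}_V$.

An exact model with $\mathcal S>0$ gives positive weight to ranks $n\ge2$. Integrating the density bound proves necessity in Theorem 2(a). For sufficiency, apply Lemma 1 with maximally mixed states on the subspaces $V$, and represent the remainder of $\nu$ by pure states.

The density also shows that an exact model has $\operatorname{ran}\rho\subset\hat M$ almost surely, so $\mathcal S^*(0)\le1-1/r$. For a homogeneous target, take the maximally mixed state on an $r$-dimensional subspace of $\hat M$ and conjugate it by a uniformly random group element. The generated ensemble is invariant and supported on $M$, so it equals $\nu$. This proves the class IV law.

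On an orbit, a smooth local section of the group action extends any single contact to a patch. The four classes therefore partition the homogeneous targets.

### 2. Upper bounds

**Lemma 2.** *Let $k\in\{1,2\}$, and suppose a smooth target has no $(k+1)$-contact. There are $c>0$ and $R_0\in(0,1]$ such that, for all orthonormal $(y,v)$ and all $0<R\le R_0$, the mean of $Q(y+wv)$ over $R\le|w|\le2R$ is at least $cR^{2k}$.*

*Proof.* Let $D(\psi)$ be the displacement of $\psi$ from its nearest point in $\hat M$, so that $Q=|D|^2$. By the tubular neighborhood theorem, there is $\eta>0$ such that $D$ is smooth on a neighborhood of $\{\frac12\le|\psi|\le2,\ \sqrt{Q(\psi)}\le2\eta\}$.

If $\sqrt{Q(y)}>\eta$, the claim holds for small $R_0$ because $\sqrt Q$ is 1-Lipschitz. The remaining pairs $(y,v)$ form a compact set. Uniformly on it,
$$D(y+wv)=\Pi(w,\bar w)+O(|w|^{k+1}),$$
where $\Pi$ is the Taylor polynomial of degree $k$.

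By assumption, $\Pi$ is never the zero polynomial, so its coefficient norm is bounded below. After rescaling $w$ by $R$, that norm is at least $cR^k$. Equivalence of norms on polynomials of degree at most $k$ bounds the root mean square of $\Pi$ on the annulus below by $cR^k$. For small $R_0$, this dominates the remainder. ∎

Now let $\rho$ have largest eigenvalue $\lambda_1$, with unit eigenvector $y$, and write $\ell=\ell(\rho)>0$. Decompose
$$g=\sqrt{\lambda_1}\,(\gamma_0y+\xi),$$
where $\xi\perp y$ is independent of the standard complex Gaussian $\gamma_0$.

We have $1-\lambda_1\le\ell\le2(1-\lambda_1)$ and $\lambda_1\ge1/d$. Hence $\delta=\mathbb E|\xi|^2=(1-\lambda_1)/\lambda_1$ lies in $[\ell/2,d\ell]$. Also $\mathbb E|\xi|^4\le2\delta^2$. The Paley–Zygmund and Markov inequalities give
$$\Pr\big(\ell/4\le|\xi|^2\le16d\ell\big)\ge\tfrac18-\tfrac1{16}=\tfrac1{16}.$$

Condition on $\xi=tv$, where $t>0$ and $|v|=1$, and substitute $w=t/\gamma_0$. Homogeneity of $Q$ yields
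$$\mathbb E_{\gamma_0}Q(\gamma_0y+tv)=t^4I(t;y,v),\qquad I(t;y,v)=\frac1\pi\int_{\mathbb C}e^{-t^2/|w|^2}\frac{Q(y+wv)}{|w|^6}\,d^2w.$$
The function $I_*(t)=\inf_{y,v}I(t;y,v)$ is nonincreasing. Therefore
$$\bar Q(\rho)\ge\frac{\ell^2}{256\,d}\,I_*\big(4\sqrt{d\ell}\big).\tag{B1}$$

Suppose $M$ contains no Bloch sphere. Since $M$ is closed, $I(4\sqrt d;y,v)$ is positive for every pair. It is continuous by dominated convergence, so compactness gives $\bar Q\ge c\ell^2$. This step needs no smoothness.

Under the hypothesis of Lemma 2, each annulus with $t\le R\le R_0$ contributes at least $cR^{2k-4}$ to $I$. For small $t$, a single annulus gives $I_*(t)\ge ct^{-2}$ when $k=1$. Summing dyadic annuli gives $I_*(t)\ge c\log(1/t)$ when $k=2$. Values of $\ell$ bounded away from zero are covered by the preceding paragraph.

Thus $\bar Q\ge c\,\omega(\ell)$, where
$$\omega(x)=\begin{cases}x&\text{if there is no 2-contact},\\ x^2\log(e^2/x)&\text{if there is no 3-contact},\\ x^2&\text{if }M\text{ contains no Bloch sphere}.\end{cases}$$
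Each of these functions is convex on $[0,1]$. Equation (2) and Jensen's inequality give $\epsilon^2\ge c\,\omega(\mathcal S)$. This proves the upper bounds in Theorem 2(b) and in classes I–III.

### 3. Matching models

In Lemma 1, put weight $\epsilon^2$ on $I/d$ and the remaining weight on pure target states. Since $T\le1$, the error is at most $\epsilon$, while $\mathcal S=(1-1/d)\epsilon^2$. This completes Theorem 2 and class I.

For $k=2$ or $3$, let $(x(u),v(u))$ be a smooth family of $k$-contacts on a patch, with $[x(u)]=u$. Choose a nonzero smooth cutoff $0\le\chi\le1$ with compact support in the patch. Draw $u\sim\nu$. With probability $\chi(u)$, use
$$\rho=\frac{|x\rangle\langle x|+\lambda|v\rangle\langle v|}{1+\lambda},$$
and otherwise use the pure state $u$. For small $\lambda$, this gives $\mathcal S=\Theta(\lambda)$.

The ensemble $\mathsf{Sc}_\rho$ is the law of $[x+wv]$, where $w=\sqrt\lambda\,\gamma_1/\gamma_0$ is weighted by $|g|^2$. Integrating out $\gamma_0$ gives its density,
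$$\frac{2\lambda^2(1+|w|^2)}{\pi(1+\lambda)(\lambda+|w|^2)^3}.$$
This density is rotation invariant and independent of $u$. Radial integration gives
$$\mathbb E\min\{|w|^{2j},1\}=\begin{cases}O(\lambda)&j=1,\\ O(\lambda^2\log(1/\lambda))&j=2,\\ O(\lambda^2)&j=3.\end{cases}\tag{B2}$$

We transport the output to $\nu$ in two stages. Fix a small $R_1>0$. Let $\pi_w(u)$ be the point of $M$ nearest to $[x(u)+wv(u)]$ when $|w|\le R_1$, and let $\pi_w(u)=u$ otherwise. Taylor's theorem for the displacement $D$ gives
$$T\big([x+wv],\pi_w(u)\big)\le C\min\{|w|^k,1\}$$
uniformly on the support of $\chi$. The squared cost of this first stage is therefore bounded by Eq. (B2) with $j=k$.

For $|w|\le R_1$, the maps $\pi_w$ form a smooth family of embeddings near the support of $\chi$, and $\pi_0$ is the identity. The density of $(\pi_w)_*(\chi\nu)$ relative to $\nu$ is thus $\chi$, plus a term linear in $(w,\bar w)$, plus a uniform $O(|w|^2)$ remainder. Rotation invariance cancels the linear term. By Eq. (B2) with $j=1$, the first stage ends at an ensemble $f\nu$ with $\|f-1\|_\infty=O(\lambda)$.

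For the second stage, we use Peyre's inequality [15]. On a connected Riemannian manifold, with geodesic ground metric, it states that
$$W_2(f\nu,\nu)\le2\sup\Big\{\int h\,(f-1)\,d\nu:\ \int|\nabla h|^2d\nu\le1\Big\}.$$
The Poincaré inequality on $M$ makes the right side $O(\lambda)$. The trace distance is at most the geodesic distance in $M$, so the same bound applies to our $W_2$.

The total error is $O(\lambda\sqrt{\log(1/\lambda)})$ for $k=2$ and $O(\lambda)$ for $k=3$. Taking $\lambda=c\epsilon/\sqrt{\log(1/\epsilon)}$ and $\lambda=c\epsilon$, respectively, completes Theorem 3. ∎

### 4. Qubit–qutrit targets

Let $M_p$ be the orbit in the corollary. For $p=1$, it contains all states in $|0\rangle\otimes\mathbb C^3$ and is in class IV. Assume now that $p<1$.

A Bloch sphere in $M_p$ defines an isometry $\mathbb C^2\to\mathbb C^2\otimes\mathbb C^3$. Tracing out the qutrit gives a qubit channel of Kraus rank at most three. Its Bloch map $n\mapsto Bn+b$ satisfies $|Bn+b|=2p-1$ for every unit vector $n$. Squaring and separating odd and even parts gives $B^Tb=0$ and $B^TB\propto I$.

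If $B=0$, the channel prepares a fixed full-rank state and has Kraus rank four, which is impossible. Otherwise $b=0$ and, up to a unitary, the channel is $n\mapsto tn$ with $|t|=2p-1<1$. Its Choi eigenvalues are $(1+3t)/4$ and three copies of $(1-t)/4$. Rank at most three forces $t=-1/3$, that is, $p=2/3$. Conversely, this universal-NOT channel has a qutrit dilation, whose range is a Bloch sphere in $M_{2/3}$.

By von Neumann's trace inequality, a state with larger Schmidt weight $p'$ lies at distance $|\sqrt{p'(1-p)}-\sqrt{p(1-p')}|$ from $M_p$. Near $M_p$, this is $\Theta(|p'-p|)$. Take
$$x=\sqrt p\,|00\rangle+\sqrt{1-p}\,|11\rangle,\qquad v=\sqrt p\,|02\rangle+\sqrt{1-p}\,|12\rangle.$$
The reduced qubit of $[x+wv]$ has longitudinal Bloch component $2p-1$ and transverse component $\Theta(|w|^2)$. This is a 4-contact for $p>1/2$ and a 2-contact for $p=1/2$.

Finally, let $p=1/2$. For any orthonormal pair, the traceless part of the unnormalized reduced state of $x+wv$ is a polynomial of degree at most two in $(w,\bar w)$. A 3-contact would make it vanish identically and so place a Bloch sphere in $M_{1/2}$, which we have excluded. ∎

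## Appendix C: Frontiers for truncated diffusion

### 1. A rearrangement inequality on the Bloch sphere

Let $M$ be the equator, and write $n$ for the Bloch vector of $\phi$. For a $2\times2$ matrix with $|\det K|=1$, define
$$p_K=\tfrac12\operatorname{tr}KK^\dagger,\qquad F_K(n)=2p_K\,Q(K\phi).$$
In particular, $F_I(n)=1-\sqrt{n_1^2+n_2^2}$. Let $|E|$ denote the normalized area of a subset of the sphere.

**Lemma 3.** *For every $s>0$, we have $|\{F_K\ge s\}|\ge|\{F_I\ge s\}|$.*

*Proof.* We may assume $s\le1$. The distribution of $F_K$ is unchanged by a unitary on the right of $K$, or a rotation about the polar axis on the left. We may therefore take $K=e^{\alpha\sigma_1/2}e^{\beta\sigma_3/2}$, where $\sigma_i$ are the Pauli matrices. Indeed,
$$KK^\dagger=\cosh\beta\;e^{\alpha\sigma_1}+\sinh\beta\;\sigma_3$$
covers all positive matrices of determinant one, up to such a rotation. Then $p_K=\cosh\alpha\cosh\beta$.

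Let $e_\varphi$ be the state with Bloch vector $-(\cos\varphi,\sin\varphi,0)$. The equator is closed under taking orthogonal states, so $Q(\psi)=\min_\varphi|\langle e_\varphi|\psi\rangle|^2$. The vectors $e^{-\alpha\sigma_1/2}e_\varphi$ also run through all equatorial rays, and have squared norms $\cosh\alpha+\sinh\alpha\cos\varphi$. Minimizing over these instead gives
$$F_K(n)=\cosh^2\!\beta\;\min_\varphi\frac{1-n\cdot u_\varphi}{1+t\cos\varphi},\qquad u_\varphi=\frac{(\cos\varphi,\sin\varphi,-\sinh\beta)}{\cosh\beta},$$
where $t=\tanh\alpha$. Hence $\{F_K\ge s\}$ contains
$$\Omega_\beta=\{n:\ n\cdot u_\varphi\le1-s(1+t\cos\varphi)\text{ for all }\varphi\}.$$

We next show that $|\Omega_\beta|\ge|\Omega_0|$. This is an instance of the known Slepian and Kneser–Poulsen comparisons [16, 17], and we include the short argument. By reflection, assume $\beta\ge0$. The $u_\varphi$ are unit vectors, and their inner products
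$$u_\varphi\cdot u_{\varphi'}=1-\frac{1-\cos(\varphi-\varphi')}{\cosh^2\beta}$$
are nondecreasing in $\beta$.

Choose finitely many of them, $u_1,\dots,u_J$. Let $\Psi(y)=\prod_ih_i(y_i)$, where each $h_i$ is smooth, nonnegative and nonincreasing, and evaluate it at $y_i=n\cdot u_i$. The divergence theorem gives
$$\frac d{d\beta}\int_{|n|=1}\Psi=\int_{|n|=1}n\cdot\sum_i\dot u_i\,\partial_i\Psi=\int_{|n|\le1}\sum_{i<j}\frac{d(u_i\cdot u_j)}{d\beta}\,\partial_i\partial_j\Psi\ge0.$$
Let the $h_i$ decrease to the indicators of the half-lines defining $\Omega_\beta$. Then let the chosen angles increase to a dense set. This proves the comparison.

Finally,
$$\Omega_0=\{n:(n_1+st)^2+n_2^2\le(1-s)^2\}.$$
This is the part of the sphere above and below a disc of radius $1-s$ contained in the unit disc. The area element $(1-n_1^2-n_2^2)^{-1/2}$ increases with distance from the origin. The area is therefore smallest when the disc is centered, in which case the set is $\{F_I\ge s\}$. ∎

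### 2. Proof of Theorem 4

For a belt $B=\{|n_3|\le h\}$, Lemma 3 gives
$$|B\cap\{F_K\ge s\}|\ge\big(|B|+|\{F_I\ge s\}|-1\big)_+=|B\cap\{F_I\ge s\}|.$$
The equality holds because $\{F_I\ge s\}$ is a pair of polar caps.

The input $\mu$ is a mixture of uniform measures on belts. Integrating over $s$ and over this mixture gives
$$\int F_K\,d\mu\ge\int F_I\,d\mu=2\epsilon_0^2.$$
The last equality holds because nearest-point projection sends $\mu$ to $\nu$.

Since $\rho_0=I/2$, the contribution of $K$ to $\mathcal S$ is $p_K\,\ell\big(KK^\dagger/(2p_K)\big)=1/(2p_K)$. Thus
$$\int Q(K_z\phi)\,d\mu\ge2\epsilon_0^2\,p_z\,\ell(\rho_z)$$
whenever $|\det K_z|=1$. Homogeneity extends this to all invertible $K_z$, and the right side vanishes for singular $K_z$.

Equation (1) now gives $\mathcal S\le\epsilon^2/(2\epsilon_0^2)$. Also $\mathcal S\le1/2$ for a qubit. Equation (3) attains the smaller of these two bounds.

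It remains to check that $\mu_\tau$ satisfies the hypothesis. By reversibility, its density at $n$ is the limit, as $h\to0$, of $h^{-1}$ times the probability that Brownian motion from $n$ ends in $\{|n_3|\le h\}$. The process $|n_3|$ is a one-dimensional diffusion, and two copies can be coupled so that they never cross. This probability is therefore nonincreasing in the initial value of $|n_3|$. ∎

### 3. Proof of Theorem 5

We have $W_2(\mu_\tau,\nu)^2\le C\tau$. The average state of $\mu_\tau$ is a depolarized version of the average target state, which is mixed. Hence $\ell(\rho_0)\ge c$, and Eq. (3) gives the lower bound.

For the upper bound, we first show that
$$\mathbb E\,Q(a+\zeta)\ge c\tag{C1}$$
for every $a\in\mathbb C^d$, where $\zeta$ is uniform in the unit ball of any complex two-dimensional subspace $V$.

Choose an orthonormal basis $v,v'$ of $V$ with $v\perp a$. On at least three quarters of the disc $|w'|\le1/2$, the vector $a'=a+w'v'$ has norm at least $1/4$. It is also orthogonal to $v$. Apply Lemma 2 with $k=1$, $y=a'/|a'|$ and $R=R_0/(4|a'|)$. The mean of $Q(a'+wv)$ over $R_0/4\le|w|\le R_0/2$ is then at least $cR_0^2/16$. Integrating over $w'$ proves Eq. (C1).

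Let $K$ have second singular value $s_2>0$, and let $V$ be spanned by its top two left singular vectors. Choose $\xi''$ with $K\xi''=s_2\zeta/2$ and $|\xi''|\le1/2$, using the pseudoinverse. Let $\xi'$ be independent and uniform in the ball of radius $1/2$ in $\mathbb C^d$. For a unit vector $\phi_0$, set
$$\psi=\phi_0+\sigma(\xi'+\xi''),\qquad\sigma=\sqrt\tau/2.$$
Conditioning on $\xi'$ and rescaling Eq. (C1) gives $\mathbb E\,Q(K\psi)\ge c\tau s_2^2$.

The vector $\psi$ lies within distance $\sigma$ of $\phi_0$ and has Lebesgue density $O(\sigma^{-2d})$. Each complex line meets this ball in area $O(\sigma^2)$. Thus $[\psi]$ has Haar density $O(\tau^{-(d-1)})$ and lies within distance $O(\sqrt\tau)$ of $[\phi_0]$.

On a compact manifold of real dimension $2(d-1)$ with nonnegative Ricci curvature, the heat kernel is at least $c\tau^{-(d-1)}$ at such distances, for $\tau\le1$ [18]. The Brownian law started at $[\phi_0]$ therefore dominates a fixed positive multiple of the law of $[\psi]$. Using $|\psi|\le3/2$ and averaging over $[\phi_0]\sim\nu$, we obtain
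$$\int Q(K\phi)\,d\mu_\tau\ge c\,\tau\,s_2(K)^2.\tag{C2}$$
This also holds trivially when $s_2=0$.

Finally, let $P_z$ project onto the orthogonal complement of the top left singular vector of $K_z$. Then
$$p_z\,\ell(\rho_z)\le2p_z\big(1-\lambda_{\max}(\rho_z)\big)\le2\operatorname{tr}(P_zK_z\rho_0K_z^\dagger)\le2s_2(K_z)^2.$$
Equations (1) and (C2) give $\epsilon^2\ge c\tau\mathcal S$. Together with $\mathcal S\le1$, this proves Theorem 5. ∎
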